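# The Price of Clustering First: Tight Bounds on Task Embeddings for Policy Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy committee is a small set of policies that contains a near-optimal member for most tasks. A convenient way to learn one is to embed the tasks, cluster them, and train one policy per cluster. However, distant tasks can share a good policy, so clustering may call for far more policies than are needed. We ask how much of this waste the *best possible* embedding can remove, when it may depend on everything except the task distribution. For rewards that are affine in $d$ task parameters and tolerance $\epsilon$, we show that the optimal worst-case blow-up in committee size is

$$\epsilon^{-\frac12\lfloor (d-1)/2\rfloor},$$

up to a constant factor for odd $d$ and a factor $\epsilon^{-o(1)}$ for even $d$. Nearly lossless embeddings thus always exist in dimensions one and two, and can fail to exist in every higher dimension. The upper bound needs only regret $(1+\eta)\epsilon$, while the lower bound allows any constant multiple of $\epsilon$. We also show that, for mixtures of log-concave task distributions, one explicit embedding has a blow-up independent of $\epsilon$.

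## 1 Introduction

When reinforcement learning (RL) tasks are diverse, one policy rarely serves them all. Ge et al. (2025) therefore seek a *policy committee*: $K$ policies such that, with probability $1-\delta$, one of them is $\epsilon$-optimal for a random task. Their method, PACMAN, replaces this goal by a geometric one. It covers most tasks by $K$ small balls in a representation space, and then trains a policy for each ball. The representation is either the raw task parameter or a language-model embedding of the task description.

This replacement is justified in one direction: nearby tasks share a good policy (their Lemma 3.6). The converse can fail badly. Even if one policy is optimal everywhere, covering a $d$-dimensional parameter space takes about $\epsilon^{-d}$ balls. It is tempting to blame the representation, and Ge et al. list the lack of a general way to obtain one as a limitation. But does a good representation always exist? That is, can tasks be embedded so that clustering competes with the best committee, whichever population of tasks arrives?

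We determine how close an embedding can come. Its *overhead* is the number of clusters needed to replace one policy. Our contributions are as follows.

- **A lower bound for every embedding.** In a one-step environment with affine rewards, every embedding whose clusters can be served has overhead $\Omega(\epsilon^{-\lfloor (d-1)/2\rfloor/2})$. For even $d$, this persists if clusters may be drawn from any fixed number of embeddings (Theorem 3.1).
- **A matching construction.** Every affine task family has a partition that attains this exponent (Theorem 3.2).
- **Consequences for training.** If every task's optimal policy must transfer to its neighbors, as in the analysis of PACMAN, the optimal exponent is $(d-1)/2$, which is at least twice as large (Theorem 3.3).
- **A benign case.** For mixtures of log-concave distributions, the dependence on $\epsilon$ disappears at a small cost in coverage (Theorem 3.4).

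**Related Work:** Three lines of research are closest to ours.

*Covering task families:* Ivanov and Ben-Porat (2024), Lutz et al. (2026) and Engelen et al. (2026) optimize a small policy set for a given collection of tasks. Preiss and Sukhatme (2021) and Cho et al. (2026) bound the number of controllers needed for an entire family. Cho et al. also give a two-task example in which a symmetric distance can select the wrong source task. Visús et al. (2021) survey task similarity metrics. We know of no earlier result that optimizes over all similarities and compares with the best committee for every distribution.

*Universal set cover:* Jia et al. (2005) assign elements to sets before learning which elements must be covered. For $N$ elements the optimal loss is of order $\sqrt N$, up to logarithms. Our partitions solve a geometric version of this problem. An affine family has $O(\epsilon^{-d/2})$ essentially different tasks (cf. Arya et al., 2017), so their square-root rule points to the exponent $d/4$. The true exponent is strictly smaller in every dimension. In the plane it is $0$ rather than $1/2$.

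*Convex approximation:* Our packing arguments add a point to its slope, following Minty (1962), Dudley (1974) and Bronshteyn and Ivanov (1975). Lemma B.3 is a version of known counts of Macbeath regions (Arya et al., 2017; 2022), and Abdelkader and Mount (2018) use related nets in the Hilbert metric. The division into wide and thin cases, followed by rescaling, is in the spirit of Bourgain and Guth (2011).

## 2 Model

Tasks $\theta$ range over the Euclidean unit ball $\Theta\subset\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. In an *affine family*, tasks share their dynamics and have rewards $r_\theta=r_0+\langle\phi,\theta\rangle$. Each policy $\pi$ in a given class $\mathcal P$ then has value

$$V^\pi_\theta=b_\pi+\langle\psi_\pi,\theta\rangle ,$$

where the *slope* $\psi_\pi$ is its vector of successor features (Barreto et al., 2017). We scale rewards so that $|\psi_\pi|\le1$, and assume that $V^*_\theta=\max_\pi V^\pi_\theta$ is attained. The state and action spaces are arbitrary.

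The *regret* $R(\pi,\theta)=V^*_\theta-V^\pi_\theta$ is nonnegative, convex and 2-Lipschitz in $\theta$. Fix $\epsilon\in(0,1/2]$. A policy *serves* the tasks in $S_\pi=\{\theta:R(\pi,\theta)\le\epsilon\}$. A committee is an *$(\epsilon,1-\delta)$-cover* of a distribution $\Gamma$ if the tasks its members serve have probability at least $1-\delta$.

Clustering uses an embedding only to decide which tasks are close, so we keep just this information.

**Definition 2.1.** A *similarity* is a reflexive, symmetric relation $\sim$ on $\Theta$. The *cluster* of $\theta$ is $N(\theta)=\{\theta':\theta'\sim\theta\}$. For $c\ge1$, the similarity is *$c$-sound* if every cluster has a policy with regret at most $c\epsilon$ throughout it.

An embedding into any metric space, together with a radius, defines a similarity. So does a partition, which corresponds to embedding each cell at its own distant point. A ball centered away from the embedded tasks lies within twice its radius of any task it contains. Our lower bounds therefore also apply to such balls, provided the embedding is sound at the doubled radius.

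**Definition 2.2.** The *overhead* of a similarity is the least $\kappa$ such that every $S_\pi$ is contained in a union of $\kappa$ clusters.

If some $K$ policies form an $(\epsilon,1-\delta)$-cover of $\Gamma$, then some $\kappa K$ clusters have probability at least $1-\delta$. Under soundness, their policies form a $(c\epsilon,1-\delta)$-cover. This holds for all $\Gamma$, $K$ and $\delta$ at once.

**Problem 1.** Fix $d$ and $c>1$. Find the smallest overhead that a $c$-sound similarity can guarantee in every affine family.

The similarity may depend on $\epsilon$ and on the value of every policy in every task. Like the representations used by PACMAN, it may not depend on $\Gamma$.

## 3 Optimal Task Embeddings

Throughout, let $k=\lfloor(d-1)/2\rfloor$. Implicit constants may depend on $d$.

### 3.1 A Lower Bound for Every Embedding

Consider tasks $(x,y,u)\in\mathbb R^3$ in which the agent chooses whether to match $x+y$ or $x-y$. The coordinate $u$ determines which goal pays more, and the two goals tie on the surface $u=xy$. The tasks on this surface form a grid in which every row shares an optimal policy, and so does every column. A sound cluster cannot extend along both a row and a column. The embedding must therefore commit to a direction at each task, and the distribution can then follow the other one.

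**Theorem 3.1.** *For every $d\ge3$ there is a one-step affine family with the following property. If $c\epsilon$ is sufficiently small, then for every $c$-sound similarity there is a set $T$ of $\Omega((c\epsilon)^{-k/2})$ tasks such that one action is optimal for all of $T$, while no cluster contains two tasks of $T$.*

*For even $d$, the same holds simultaneously for any $M$ similarities that are $c$-sound, with $c\epsilon$ replaced by $M^2c\epsilon$. Both statements allow randomized policies.*

For the uniform distribution on $T$, one policy is a perfect committee, yet coverage $1-\delta$ requires $(1-\delta)|T|$ clusters. The proof is in Appendix A.

### 3.2 A Matching Construction

Our basic tool compares regrets by their ratios. For a policy set $P$ and a scale $\lambda>0$, define the *log-regret distance*

$$\rho_\lambda(\theta,\theta')=\sup_{\pi\in P}\left|\log\frac{R(\pi,\theta)+\lambda}{R(\pi,\theta')+\lambda}\right|.$$

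This is the metric of Thompson (1963), applied to regret profiles. Given a task set, choose a maximal subset of centers at pairwise distances greater than $\log2$. Assign each task to its nearest center, breaking ties in a fixed order. We call the resulting cells *$\lambda$-pieces*.

Let $s=\lfloor d/2\rfloor$, and let $\lambda$ be a small constant. The construction labels each task with a policy in three steps.

1. **Normalize.** Change coordinates so that the current tasks and slopes lie in the unit ball.
2. **Serve the wide policies.** Call a policy *wide* if its near-optimal region contains an $(s+1)$-dimensional ball of radius $\lambda$. One list of $O(\epsilon^{-(d-s-1)/2})$ policies can replace all wide policies. Label their tasks from this list.
3. **Recurse** on the unlabeled tasks of each $\lambda$-piece.

The tasks of any other policy lie near an $s$-dimensional flat. Their log-regret distances are large only near the relative boundary of their convex hull, which saves one dimension. As a result, they meet only about $\lambda^{-(s-1)/2}$ pieces. Balancing the exponents $(d-s-1)/2$ and $(s-1)/2$ over integers $s$ produces the floor in $k$.

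**Theorem 3.2.** *Fix $d\ge1$, $\eta\in(0,1]$ and $\xi>0$. Every affine family has a $(1+\eta)$-sound partition into finitely many Borel cells, with overhead*

$$O_{\eta}(\epsilon^{-k/2})\ \text{ if $d$ is odd},\qquad O_{\eta,\xi}(\epsilon^{-k/2-\xi})\ \text{ if $d$ is even}.$$

The proof is in Appendices B and C. Together, the two theorems determine the exponent in Problem 1 for every $d$ and every $c>1$. Since the cells are disjoint, the clustering step also becomes trivial: select the most probable cells.

### 3.3 Training

One RL run per cell suffices, at the cost of a factor $d+1$ in regret. Specifically, an optimal policy for the centroid of the closed convex hull of a $c$-sound cell has regret at most $(d+1)c\epsilon$ on the cell (Appendix D).

It matters that this training task is chosen after the cell is formed. Call a similarity *$c$-transferable* if, for every $\theta$, every optimal policy for $\theta$ has regret at most $c\epsilon$ on $N(\theta)$. This is the property that Ge et al. establish for parameter distance.

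**Theorem 3.3.** *Let $d\ge2$. The $\epsilon$-pieces of $\Theta$, taken with $P=\mathcal P$, are 3-transferable and have overhead $O(\epsilon^{-(d-1)/2})$. Conversely, in some affine family, every $c$-transferable similarity with $c\epsilon\le1/4$ has overhead $\Omega((c\epsilon)^{-(d-1)/2})$.*

Thus, for $d=2$, an embedding that guarantees pairwise policy transfer can be forced to lose a factor $\epsilon^{-1/2}$, although a nearly lossless embedding exists. The proof is in Appendix D.

### 3.4 Log-Concave Task Distributions

Our hard distributions lie on curved sets where policies nearly tie. Mixtures of log-concave distributions, such as Gaussian mixtures restricted to $\Theta$, behave much better.

**Theorem 3.4.** *Let $\Gamma$ be a mixture of $J$ log-concave distributions on $\Theta$, and let $\beta\in(0,1)$. If $K$ policies form an $(\epsilon,1-\delta)$-cover of $\Gamma$, then some $O(JK\beta^{-d})$ of the $\epsilon$-pieces of $\Theta$ have total probability at least $1-\delta-\beta$.*

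The bound does not depend on $\epsilon$ or on how concentrated the components are. The proof is in Appendix E.

### 3.5 Dealing with Non-Affine Tasks

Suppose only that each $V^\pi_\theta$ is 1-Lipschitz in $\theta$, which also permits varying dynamics. The geometry then gives no advantage, and the square-root argument of Jia et al. is tight.

**Proposition 3.5.** *For Lipschitz families and fixed $c>1$, the optimal worst-case overhead of a $c$-sound similarity is $\Theta(\epsilon^{-d/2})$.*

The proof is in Appendix F.

## 4 Conclusion and Limitations

From dimension three onward, no notion of task similarity fixed in advance can always identify the tasks that should share a policy. We determined the exponent of the resulting loss, and showed that log-concave mixtures avoid it.

Several limitations remain. The bounds for even $d$ differ by a factor $\epsilon^{-o(1)}$, and our constants grow at least exponentially with $d$. The construction depends on $\epsilon$ and assumes access to policy values, so it shows what an embedding can achieve rather than how to learn one. Overhead measures the coverage that clustering certifies, and a trained policy may also happen to serve tasks outside its cluster. Finally, we do not know whether several embeddings can improve the exponent for odd $d$.

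## A Proof of Theorem 3.1

**The family.** For $d=2k+2$, write $\theta=(x,y,u,v)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R$. An action is a pair $(t,a)\in[-1,1]\times\mathbb R^k$ with $|a|\le2$, and its reward is given by

$$7r_\theta(t,a)=2\langle a,x+ty\rangle-|a|^2-2tu-t^2v .$$

For $d=2k+1$, delete $v$, restrict $t$ to $\pm1$, and set $M=1$. In both cases the slopes have norm at most $\sqrt{37}/7<1$.

Replacing $a$ by $x+ty$ increases $7r_\theta$ by $|a-x-ty|^2$. Hence, for every task,

$$7R((t,a),\theta)\ge|a-x-ty|^2. \tag{1}$$

For $|x|,|y|\le1/2$, let $\theta(x,y)=(x,y,\langle x,y\rangle,|y|^2)\in\Theta$, omitting the last coordinate if $d$ is odd. At this task, $7r_\theta(t,a)+|a-x-ty|^2$ does not depend on the action. Thus every action $(t,x+ty)$ is optimal for $\theta(x,y)$.

**What soundness implies.** Let $\sigma=\sqrt{7c\epsilon}$. For each similarity and each $\theta$, fix a policy with regret at most $c\epsilon$ on $N(\theta)$. Let $(t(\theta),a(\theta))$ be its mean action. By (1) and Jensen's inequality, every $\theta'\in N(\theta)$ satisfies $|a(\theta)-x'-t(\theta)y'|\le\sigma$. Consequently,

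$$|(x'-x'')+t(\theta)(y'-y'')|\le2\sigma\qquad\text{for all }\theta',\theta''\in N(\theta). \tag{2}$$

**Choosing $T$.** Put $\gamma=1/(2M)$, $g=33M\sigma$ and $n=\lfloor1/(2g\sqrt k)\rfloor$. We have $n\ge1$ when $M^2c\epsilon$ is small. Consider the tasks $\theta(x,y)$ with

$$x\in\tfrac gM\{0,\dots,Mn-1\}^k,\qquad y\in g\{0,\dots,n-1\}^k.$$

Let $I=\{j/M:j\in\mathbb Z,\ |j|\le M\}$ for even $d$, and $I=\{\pm1\}$ for odd $d$. Call a triple $(x,y,t)$ with $t\in I$ *missed* if $|t-t(\theta(x,y))|\ge\gamma$ for all $M$ similarities.

For given $(x,y)$, each similarity excludes at most one element of $I$. So at least $\frac12|I|(Mn)^kn^k$ triples are missed. The pair $(t,x+ty)$ takes at most $|I|(3Mn)^k$ values. Some value $(t_0,a_0)$ therefore arises from at least $\frac12(n/3)^k$ missed triples.

Let $T$ consist of the corresponding tasks. It has the required size, and $(t_0,a_0)$ is optimal throughout $T$. Since $x=a_0-t_0y$ on $T$, distinct tasks of $T$ have $y$-coordinates at distance at least $g$.

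**No cluster contains two tasks of $T$.** Suppose that distinct $\theta_1,\theta_2\in T$ lie in $N(z)$ for one of the similarities. Applying (2) to $N(z)$ gives $|t(z)-t_0|\,|y_1-y_2|\le2\sigma$. Hence $|t(z)-t_0|\le2\sigma/g\le\gamma/2$. As the triples are missed, $|t(\theta_i)-t(z)|\ge\gamma/2$ for $i=1,2$.

The tasks $\theta_i$ and $z$ both belong to $N(z)$, and both belong to $N(\theta_i)$. Subtracting the two corresponding instances of (2) gives

$$|t(\theta_i)-t(z)|\,|y_i-y_z|\le4\sigma .$$

Thus $|y_1-y_2|\le16\sigma/\gamma=32M\sigma<g$, a contradiction. ∎

## B Geometric Lemmas

Let $B$ denote the Euclidean unit ball. We use two standard facts.

- *Volume bound.* A ball of radius $a$ in an $m$-dimensional seminormed space contains at most $(1+2a/b)^m$ points at pairwise distances greater than $b$.
- *John's theorem.* An $m$-dimensional convex body lies between an ellipsoid and its concentric dilate by $m$. For a symmetric body, the factor $\sqrt m$ suffices.

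Let $H\subset\mathbb R^m$ be nonempty, compact and convex, with centroid $\bar z$ in its affine hull. Define $\operatorname{core}(H)=(H+\bar z)/2$.

**Lemma B.1.** *If $f$ is affine and nonnegative on $H$, then $\max_Hf\le(m+1)f(\bar z)\le2(m+1)f(z)$ for every $z\in\operatorname{core}(H)$.*

*Proof.* By the Minkowski–Radon theorem, $\bar z-(z'-\bar z)/m\in H$ for every $z'\in H$. Nonnegativity at this point gives the first inequality. For the second, $f((z'+\bar z)/2)\ge f(\bar z)/2$. ∎

**Lemma B.2.** *Consider a family of subsets of a ball of radius 3 in $\mathbb R^m$, each containing a $j$-dimensional ball of radius $r$. For $0<\sigma\le2$, there is a subfamily of size $O(r^{-j}\sigma^{j-m})$ such that every set has a point within $2\sigma$ of a point of some member of the subfamily.*

*Proof.* Each set $Z+\sigma B$ has volume $\Omega(r^j\sigma^{m-j})$, and all lie in one ball of radius 5. Take a maximal subfamily for which these sets are disjoint. ∎

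Write $n_s(r)=r^{-(s-1)/2}$ for $s\ge2$, and $n_1(r)=\log(1/r)$.

**Lemma B.3.** *Let $Y\subset\mathbb R^s$ have diameter at most 2, let $0<r\le1/4$, and put $G=\overline{\operatorname{conv}}\,Y+rB$. Then $Y$ can be split into $O(n_s(r))$ parts such that every affine function nonnegative on $G$ varies by a factor at most $36(s+1)^2$ on each part.*

*Proof.* For $y\in Y$, let

$$Q_y=\{q:1+\langle q,z-y\rangle\ge0\text{ for all }z\in G\}.$$

This set is compact and convex, and $\frac13B\subset Q_y\subset\frac1rB$. Group the points $y$ by the power of two $L$ with $L/2<\max_{q\in Q_y}|q|\le L$. Then $1/2\le L<2/r$.

Within a group, each set $y-\operatorname{core}(Q_y)/L$ contains a segment of length $1/4$. Lemma B.2, with $j=1$ and $\sigma=L^{-1/2}$, selects $O(L^{(s-1)/2})$ representatives. Summing over $L$ gives $O(n_s(r))$ in total.

Each $y$ has a representative $y'$ and points $q\in\operatorname{core}(Q_y)$, $q'\in\operatorname{core}(Q_{y'})$ with $|(y-y')+(q'-q)/L|\le2L^{-1/2}$. Using $\langle a,b\rangle\le|a+b|^2/4$, we obtain

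$$\bigl(1+\langle q,y'-y\rangle\bigr)+\bigl(1+\langle q',y-y'\rangle\bigr)=2+L\langle y-y',(q'-q)/L\rangle\le3 .$$

Both terms on the left are nonnegative, so each is at most 3. The affine function $p\mapsto1+\langle p,y'-y\rangle$ is nonnegative on $Q_y$. By Lemma B.1, it is at most $6(s+1)$ there.

If a nonzero affine $f$ is nonnegative on $G$, then $f(y)>0$ and $\nabla f/f(y)\in Q_y$. Hence $f(y')\le6(s+1)f(y)$. The same holds with $y$ and $y'$ exchanged. Grouping points by their representative proves the lemma. ∎

**Lemma B.4.** *Let $X$ be a finite task set or $\Theta$. Suppose that $X$ and the slopes of $P$ lie in the unit ball, and let $0<\lambda\le1/2$. The $\lambda$-pieces of $X$ satisfy the following.*

*(a) If $\theta,\theta'$ share a piece, then $R(\pi,\theta')+\lambda\le4(R(\pi,\theta)+\lambda)$ for all $\pi\in P$.*

*(b) A subset of $X$ with $\rho_\lambda$-diameter at most $\Delta$ meets $O_\Delta(1)$ pieces.*

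*(c) Suppose that $\pi\in P$ has regret at most $\lambda$ on $S\subset X$, and that $S$ lies within distance $d\lambda$ of an $s$-dimensional flat, where $1\le s\le d$. Then $S$ meets $O(n_s(\lambda))$ pieces.*

For $X=\Theta$, the bound $\rho_\lambda(\theta,\theta')\le2|\theta-\theta'|/\lambda$ shows that the pieces are Borel and finite in number.

*Proof.* (a) Every task is within $\log2$ of its center.

(b) Fix $\theta_0$ in the subset and put $\alpha=2e^\Delta$. For the center $\theta$ of each piece that is met, consider the function

$$\pi\mapsto\frac{R(\pi,\theta)+\lambda}{R(\pi,\theta_0)+\lambda}.$$

Its values lie in $[1/\alpha,\alpha]$. The numerator is a linear combination of $1$, $b_\pi$ and the coordinates of $\psi_\pi$, so these functions span at most $d+2$ dimensions. Any two differ by a factor greater than 2 at some policy, and hence by more than $1/\alpha$ in the supremum norm. Apply the volume bound.

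(c) Let $Y$ be the orthogonal projection of $S$ onto the flat. For $\pi'\in P$, the affine function $f_{\pi'}=V^\pi-V^{\pi'}+(2d+2)\lambda$ is 2-Lipschitz. If $\theta\in S$ projects to $y$, then

$$R(\pi',\theta)+\lambda\le f_{\pi'}(y)\le R(\pi',\theta)+(4d+2)\lambda. \tag{3}$$

In particular, $f_{\pi'}\ge0$ on $\overline{\operatorname{conv}}\,Y+\frac\lambda2B$. Apply Lemma B.3 within the flat, with $r=\lambda/2$. By (3), the tasks projecting into any one part have $\rho_\lambda$-diameter $O(1)$. Now use (b). ∎

## C Proof of Theorem 3.2

Constants in this appendix may depend on $d$ and $\eta$, but not on $\lambda$ unless stated.

**Finite instances.** An *instance* is a pair of finite nonempty sets $X\subset\Theta$ and $P\subset\mathcal P$ such that every task in $X$ is served by a policy in $P$, and every policy in $P$ serves a task in $X$. A *labeling* assigns to each task in $X$ a policy in $P$ with regret at most $(1+\eta)\epsilon$. Its *load* is the maximum, over $\pi\in P$, of the number of labels used on $X\cap S_\pi$.

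The *spread* of an instance is $\max|\langle\psi_\pi-\psi_{\pi'},\theta-\theta'\rangle|$ over its tasks and policies. It is determined by the regrets, because

$$R(\pi,\theta')+R(\pi',\theta)=R(\pi,\theta)+R(\pi',\theta')+\langle\psi_\pi-\psi_{\pi'},\theta-\theta'\rangle. \tag{4}$$

For $w\ge1$, let $F(w)$ be the supremum of the minimum load over all instances with spread at most $w\epsilon$, in any family and at any tolerance $\epsilon$. We bound $F$ and then return to $\Theta$.

**Step 1: Normalize.** Put $W=w\epsilon$, and fix $\theta_0\in X$ and $\pi_0\in P$. The norm

$$\|z\|=\max\Bigl\{\max_{\pi\in P}|\langle\psi_\pi-\psi_{\pi_0},z\rangle|,\ W|z|/2\Bigr\}$$

satisfies $\|\theta-\theta_0\|\le W$ on $X$. John's theorem gives an invertible matrix $A$ with $\|z\|\le|Az|\le\sqrt d\,\|z\|$.

Use the task coordinates $A(\theta-\theta_0)/(\sqrt d\,W)$. Subtract $V^{\pi_0}$ from all values, and divide them by $\sqrt d\,W$. Now $X$ lies in the unit ball, as do the new slopes $A^{-\top}(\psi_\pi-\psi_{\pi_0})$ for $\pi\in P$. Regrets are simply rescaled, and the tolerance becomes

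$$\hat\epsilon=1/(\sqrt d\,w)\le1 .$$

We use these units in Steps 2 and 3.

**Step 2: Serve the wide policies.** Let $H_\pi=\{\theta\in\operatorname{conv}X:R(\pi,\theta)\le2\hat\epsilon\}$. This set is nonempty, compact and convex. Call $\pi$ *$j$-wide* if $H_\pi$ contains a $j$-dimensional ball of radius $\lambda$.

**Lemma C.1.** *For $0\le j\le d$, there is a list $D\subset P$ of size $O(\lambda^{-j}\hat\epsilon^{-(d-j)/2})$ such that, for each $j$-wide $\pi$, some member of $D$ has regret at most $(1+\eta)\hat\epsilon$ on $X\cap S_\pi$.*

*Proof.* Apply Lemma B.2, with $r=\lambda/2$ and $\sigma=\sqrt{\hat\epsilon}$, to the sets $\operatorname{core}(H_\pi)+\psi_\pi$ for $j$-wide $\pi$. This selects $O(\lambda^{-j}\hat\epsilon^{-(d-j)/2})$ representatives.

Each $j$-wide $\pi$ has a representative $\pi'$ and points $\theta\in\operatorname{core}(H_\pi)$, $\theta'\in\operatorname{core}(H_{\pi'})$ with

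$$|(\theta-\theta')+(\psi_\pi-\psi_{\pi'})|\le2\sqrt{\hat\epsilon}.$$

The inner product in (4) is then at most $\hat\epsilon$. Hence $R(\pi,\theta')+R(\pi',\theta)\le5\hat\epsilon$.

On $H_\pi$, the affine function $2\hat\epsilon+V^\pi-V^{\pi'}$ is at least $R(\pi',\cdot)\ge0$, and at $\theta$ it is at most $7\hat\epsilon$. Put $\alpha=14(d+1)$. Lemma B.1 and symmetry give

$$R(\pi',\cdot)\le\alpha\hat\epsilon\ \text{ on }H_\pi,\qquad R(\pi,\cdot)\le\alpha\hat\epsilon\ \text{ on }H_{\pi'}. \tag{5}$$

It remains to improve $\alpha$ to $1+\eta$. Fix a representative $\pi'$ and a task $z_0\in X$ that it serves. Let

$$U=\{z\in\operatorname{conv}X:R(\pi',z)\le\alpha\hat\epsilon\}.$$

For every $\pi$ represented by $\pi'$, (5) shows that $H_\pi\subset U$ and that $|V^\pi-V^{\pi'}|\le\alpha\hat\epsilon$ on $H_{\pi'}$. If $z\in U$, convexity gives $z_0+(z-z_0)/\alpha\in H_{\pi'}$. Extrapolating along this line, we get $|V^\pi-V^{\pi'}|\le2\alpha^2\hat\epsilon$ on $U$.

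Affine functions form a space of dimension $d+1$. By the volume bound, there are at most $(1+4\alpha^2/\eta)^{d+1}$ policies in this group whose values approximate those of every policy in the group to within $\eta\hat\epsilon$ on $U$. Let $D$ collect these policies over all representatives. ∎

Every policy is 0-wide, so in particular

$$F(w)=O(w^{d/2}). \tag{6}$$

**Step 3: Recurse.** Suppose $d\ge2$, and let $s=\lfloor d/2\rfloor$, so that $d-s-1=k$. Assume $\lambda\le1/2$ and $w\ge1/\lambda$, which gives $\hat\epsilon\le\lambda$. Take $D$ from Lemma C.1 with $j=s+1$. Use it to label every task served by an $(s+1)$-wide policy.

In each $\lambda$-piece of $X$, the unlabeled tasks, if any, and the policies of $P$ serving at least one of them form an instance. By Lemma B.4(a), all regrets within this instance are at most $7\lambda$. By (4), its spread is at most $14\lambda$, which is $14\sqrt d\,\lambda w$ times the tolerance. Label it with load at most $F(14\sqrt d\,\lambda w)$.

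We now count the labels on $X\cap S_\pi$. If $\pi$ is $(s+1)$-wide, they all belong to $D$.

Otherwise, $H_\pi$ lies within $d\lambda$ of an $s$-dimensional flat. This is immediate if $\dim H_\pi\le s$. If not, the $(s+1)$-st largest semiaxis of its inscribed John ellipsoid is less than $\lambda$, and we take the flat through its $s$ longest axes. By Lemma B.4(c), $X\cap S_\pi$ meets $O(n_s(\lambda))$ pieces. Therefore

$$F(w)\le C\lambda^{-(s+1)}w^{k/2}+C\,n_s(\lambda)\,F(14\sqrt d\,\lambda w), \tag{7}$$

where $C$ does not depend on $\lambda$ or $w$.

Set $p=k/2$ for odd $d$, and $p=k/2+\xi$ for even $d$. Since $s-1$ equals $k-1$ in the first case and $k$ in the second, $p>(s-1)/2$. We can thus fix $\lambda$ so small that

$$14\sqrt d\,\lambda\le\tfrac12,\qquad C\,n_s(\lambda)(14\sqrt d\,\lambda)^p\le\tfrac12 .$$

By (6), there is $C'\ge2C\lambda^{-(s+1)}$ with $F(w)\le C'w^p$ for $1\le w\le1/\lambda$. For larger $w$, the argument of $F$ on the right of (7) lies in $[1,w/2]$. Induction gives $F(w)\le C'w^p$ for all $w\ge1$.

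**The case $d=1$.** Here each $S_\pi$ is an interval. Repeatedly take the leftmost unlabeled task, choose the policy serving it that reaches farthest right, and give that label to all unlabeled tasks it serves. A policy serving tasks from round $i$ and from a round after $i+1$ would have been a better choice in round $i+1$. Thus $F\le2$.

**From finite instances to $\Theta$.** Let $X$ be a finite $(\eta\epsilon/20)$-net of $\Theta$, and put $\epsilon'=(1+\eta/10)\epsilon$. Form $P$ by keeping one policy for each distinct nonempty set $\{\theta\in X:R(\pi,\theta)\le\epsilon'\}$. This instance has spread at most 4. Label it using tolerance $\epsilon'$ and slack $\eta/10$.

Give each task in $\Theta$ the label of its nearest net point, breaking ties in a fixed order. Let the cells be the sets of tasks with equal labels. Every task has regret at most $(1+\eta/10)\epsilon'+\eta\epsilon/10\le(1+\eta)\epsilon$ under its label. The tasks of any $S_\pi$ are rounded to points where $\pi$ has regret at most $\epsilon'$, so they meet at most $F(4/\epsilon')$ cells. ∎

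## D Proofs for Section 3.3

**Training at the centroid.** Suppose that $\pi$ has regret at most $c\epsilon$ on a cell, and hence on its closed convex hull $H$. Let $\pi'$ be optimal at the centroid of $H$. The affine function $c\epsilon+V^\pi-V^{\pi'}$ is at least $R(\pi',\cdot)$ on $H$, and at most $c\epsilon$ at the centroid. Lemma B.1 bounds it by $(d+1)c\epsilon$.

**Proof of Theorem 3.3.** Transferability is Lemma B.4(a) with $\lambda=\epsilon$. The overhead bound is Lemma B.4(c) with $s=d$.

For the converse, let the actions be $0$ and the unit vectors, with reward $\langle a,\theta\rangle-|a|/2$. For a unit vector $a$, the task $(\frac12+\epsilon)a$ has optimal action $a$ and is served by action $0$. If this task is similar to $z$, transferability gives

$$\langle a,z\rangle\ge\max\{\tfrac12,|z|\}-c\epsilon .$$

Hence $|z|\ge1/4$ and $\bigl|a-z/|z|\bigr|^2\le2c\epsilon/|z|\le8c\epsilon$. Choose $\Omega((c\epsilon)^{-(d-1)/2})$ unit vectors at pairwise distances at least $6\sqrt{c\epsilon}$. No cluster contains two of the corresponding tasks. ∎

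## E Proof of Theorem 3.4

Assign each served task to its best committee member, breaking ties by index. This gives at most $K$ disjoint convex sets. Conditioning a mixture component on one of them, when it has positive probability, gives a log-concave distribution $\mu$ whose support $H$ lies in some $S_\pi$. It suffices to cover probability $1-\beta$ of each of these at most $JK$ distributions by $O(\beta^{-d})$ pieces.

A point mass needs one piece. Otherwise, work in the affine hull of $H$, of dimension $m\le d$, in coordinates where $\mu$ has mean zero and identity covariance. Then $H\supset e^{-1}B$ (Lovász and Vempala, 2007), and the density $p$ satisfies $\sup p\le e^mp(0)$ (Fradelizi, 1997).

Put $t=\beta/(4d)$ and $\ell=\sqrt{2d/\beta}$. Log-concavity gives $p((1-t)z)\ge p(z)^{1-t}p(0)^t\ge e^{-mt}p(z)$. Hence

$$\mu((1-t)H)\ge(1-t)^me^{-mt}\ge1-\beta/2 .$$

By Markov's inequality, $Y=(1-t)H\cap\ell B$ has probability at least $1-\beta$. Moreover, $Y+(t/e)B\subset H$.

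Rescale by $1/\ell$ and apply Lemma B.3 with $r=t/(e\ell)$. This splits $Y$ into $O(n_m(r))=O(\beta^{-d})$ parts. For every $\pi'$, the affine function $V^\pi-V^{\pi'}+2\epsilon$ lies between $R(\pi',\cdot)+\epsilon$ and $R(\pi',\cdot)+2\epsilon$ on $H$. Each part therefore has $\rho_\epsilon$-diameter $O(1)$, and meets $O(1)$ pieces by Lemma B.4(b). ∎

## F Proof of Proposition 3.5

For the upper bound, round tasks to a net of $N=O_c(\epsilon^{-d})$ points, as in Appendix C. While some policy serves at least $\sqrt N$ unlabeled points, label them with it. This uses at most $\sqrt N$ labels. Label each remaining point with any policy serving it. Every policy serves fewer than $\sqrt N$ of these remaining points, so the load is at most $2\sqrt N$.

For the lower bound, let $\Delta=8c\epsilon$. Choose tasks $\theta_{ij}$, for $i,j\in[n]$, at pairwise distances greater than $2\Delta$, with $n=\Omega(\Delta^{-d/2})$. The action "row $i$" has reward $\max_j(\Delta-|\theta-\theta_{ij}|)_+$, and "column $j$" is defined symmetrically. One further action has constant reward $\Delta/2$.

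At $\theta_{ij}$, row $i$ and column $j$ are optimal, and every other action has regret at least $4c\epsilon$. The policy of $N(\theta_{ij})$ thus gives one of these two actions probability at least $3/8$. By symmetry, assume that this is the column for at least half of the tasks. Some row $i$ then contains at least $n/2$ such tasks.

If one of them, $\theta_{ij}$, is similar to $z$, then column $j$ has regret at most $8c\epsilon/3<\Delta/2$ at $z$. Its reward at $z$ is therefore positive, which holds for at most one column. These tasks share an optimal action and require at least $n/2$ clusters. ∎
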